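# Bounded stochastic approximations of hybrid systems: a short proof of convergence to Morse sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Teel, Sanfelice, and Goebel showed that almost surely bounded stochastic approximations of a hybrid system converge to the Morse sets, and hence to the chain-recurrent part, of the system's global attractor. Their theorem assumes the hybrid basic conditions, completeness of maximal solutions, and a compact global attractor. It also assumes square summable but nonsummable step sizes, conditions on the conditional mean and second moment of the noisy flow map, and infinitely many flow steps. This paper gives a short, self-contained proof under the same assumptions. Each sample path is read as a single sequence, with a clock that charges unit time for a jump. Two deterministic lemmas then place its limit set inside one Morse set. Beyond elementary analysis, the proof needs only the Arzelà–Ascoli theorem and the convergence of $L^2$-bounded martingales. It uses no Lyapunov functions, graphical convergence, or chains.

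*Keywords:* hybrid systems, stochastic approximation, attractors, Morse decomposition, chain recurrence.

## 1. Introduction

This paper gives a shorter proof of the convergence theorem of Teel, Sanfelice, and Goebel [1] for stochastic approximations of hybrid systems. Stochastic approximation goes back to [2], and its analysis by comparison with a differential equation goes back to [3], [4]. Limit sets of the iterates were related to chain recurrence in [5], [6], and that theory was carried over to differential inclusions in [7]. The step taken in [1] was to allow jumps.

Following [8], a hybrid inclusion is written as

$$x\in C\qquad \dot x\in F(x) \tag{1a}$$

$$x\in D\qquad x^+\in G(x). \tag{1b}$$

Its stochastic approximation keeps the jumps and replaces the flow by noisy Euler steps:

$$x\in C\qquad x^+-x\in h^+\widehat F(x,y^+,h^+) \tag{2a}$$

$$x\in D\qquad x^+\in G(x). \tag{2b}$$

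Here $h^+$ stands for the next step size and $y^+$ for the next noise sample. The result at issue is [1, Theorem 8.8], together with [1, Corollary 8.9]. It concerns almost surely bounded solutions to (2) that take infinitely many flow steps. Under the conditions on the system, noise, and step sizes recalled in Assumptions 2.1, 2.2, 3.1, and 3.2, these solutions converge almost surely to the union of the Morse sets of any Morse decomposition of the global attractor of (1). The sufficient conditions for boundedness in [1] are a separate result and are not revisited.

Two routes to this conclusion appear in the literature. The one in [1] constructs a smooth Morse–Lyapunov function from the converse Lyapunov theorem of [9], adapting [10]. It then applies a hybrid extension of the almost supermartingale theorem of [11].

The second route, due to Goebel and Teel [12], is the work closest to this paper. It develops graphical limits of generalized concatenations of hybrid curves, followed by asymptotic curves, perturbed solutions, and asymptotic simulations. It concludes that limit sets are internally chain transitive, from which Morse sets are reached through the hybrid Conley decomposition [13]. That route also covers random jumps and weaker conditions on the noise and step sizes, which are not considered here.

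The proof below never compares a sample path with a hybrid solution as a graph. It keeps track only of the two ends of a stretch of the path and of the stretch's duration. There are two ingredients:

(i) Late stretches of bounded duration yield solutions that join their limiting endpoints and stay in the limit set (Lemma 4.1). Such stretches contain boundedly many jumps, so only a single jump and a jump-free stretch need to be examined.

(ii) If the path returns infinitely often to a small neighborhood of an attractor, then the gaps between returns are bounded. Consequently, every limit point is reached from that neighborhood by arbitrarily long solutions (Lemma 4.2).

Because the solutions in (i) stay in the limit set, no stability or invariance property of attractors has to be established. There is also no need to show that an attractor of the restricted dynamics attracts in $\mathbb R^n$.

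The underlying ideas have classical sources. That recurrent visits to the basin of an attractor force convergence is the principle of Kushner and Clark [4], developed further in [6], [7]. The treatment of the noise is standard, as in [14]. The jump-free case of (i) is the usual closure argument for differential inclusions [15], and cutting at the jumps parallels the compactness argument for hybrid solutions in [8, Chapter 6]. Attending only to endpoints is in the spirit of Akin's use of closed relations [16]. The contribution here is to arrange these ideas into a direct proof for hybrid systems.

Sections 2 and 3 give the setting, and Section 3 reduces the problem to a deterministic one. Section 4 presents the two lemmas. The main result, Theorem 5.1, is in Section 5. Lemma 4.1 is proved in Section 6.

**Notation:** $\mathbb N:=\{1,2,\dots\}$, $\mathbb B$ is the closed unit ball in $\mathbb R^n$, and $\operatorname{int}K$ is the interior of $K\subset\mathbb R^n$. For a set $S\subset\mathbb R^n$, $[\varepsilon,\Delta]S:=\{\lambda v:\lambda\in[\varepsilon,\Delta],\ v\in S\}$.

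## 2. Solutions to hybrid inclusions and Morse decompositions

The definitions in this section are those of [1].

**Assumption 2.1.** *The sets $C,D\subset\mathbb R^n$ are closed. The mappings $F,G:\mathbb R^n\rightrightarrows\mathbb R^n$ have closed graphs and are locally bounded. The set $F(x)$ is nonempty and convex for $x\in C$, and $G(x)$ is nonempty for $x\in D$.*

A *compact hybrid time domain* is a set $\bigcup_{j=0}^{J}[t_j,t_{j+1}]\times\{j\}$ with $0=t_0\le\dots\le t_{J+1}$. A *hybrid time domain* is the union of a nondecreasing sequence of such sets. A *solution* to (1) is a function $\phi$ on a hybrid time domain, with $\phi(0,0)\in C\cup D$, that satisfies:

- **Flows:** if $[t,t']\times\{j\}\subset\operatorname{dom}\phi$ and $t<t'$, then on $[t,t']$ the function $\phi(\cdot,j)$ is absolutely continuous, takes values in $C$, and satisfies $\dot\phi\in F(\phi)$ almost everywhere.
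- **Jumps:** if $(t,j),(t,j+1)\in\operatorname{dom}\phi$, then $\phi(t,j)\in D$ and $\phi(t,j+1)\in G(\phi(t,j))$.

A solution is *maximal* if it has no proper extension, and *complete* if its domain is unbounded. Complete solutions are maximal.

The set $\operatorname{omega}(\phi)$ consists of all limits of sequences $\phi(t_i,j_i)$ with $t_i+j_i\to\infty$. For $K\subset\mathbb R^n$, the set $\operatorname{Omega}(K)$ consists of all limits of sequences $\phi_i(t_i,j_i)$, where the $\phi_i$ are maximal solutions from $K$ and $t_i+j_i\to\infty$. Let

$$\mathcal A:=\lim_{i\to\infty}\operatorname{Omega}(i\mathbb B)=\overline{\bigcup_{i\in\mathbb N}\operatorname{Omega}(i\mathbb B)}. \tag{3}$$

**Assumption 2.2.** *System (1) has a complete solution, and all of its maximal solutions are complete. The set reachable from each ball $i\mathbb B$ is bounded, and $\mathcal A$ is bounded.*

This combines Assumptions 2.2 and 8.4 of [1], where it serves to make $\mathcal A$ a compact global attractor. It is retained so that the next definitions have their usual meaning. The proofs below do not invoke it.

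Let $\mathcal H|_{\mathcal A}$ be the system with data $(C\cap\mathcal A,F,D\cap\mathcal A,G(\cdot)\cap\mathcal A)$. Its solutions are the solutions to (1) with range in $\mathcal A$. Its Omega-limits are denoted by $\operatorname{Omega}_{\mathcal A}$.

A compact set $A\subset\mathcal A$ is an *attractor in $\mathcal A$* if $\operatorname{Omega}_{\mathcal A}(U)=A$ for some neighborhood $U$ of $A$. The associated *repeller* is

$$A^*:=\{x\in\mathcal A:\ \operatorname{omega}(\phi)\not\subset A\text{ for some maximal solution $\phi$ to $\mathcal H|_{\mathcal A}$ from }x\}.$$

A *Morse decomposition* of $\mathcal A$ is a collection $\mathcal D=\{M_1,\dots,M_\ell\}$ obtained from attractors in $\mathcal A$ by

$$\emptyset=A_0\subset A_1\subset\dots\subset A_\ell=\mathcal A,\qquad M_l=A_l\cap A_{l-1}^*. \tag{4}$$

Let $\mathcal M(\mathcal D):=M_1\cup\dots\cup M_\ell$. As in [1, (67)], the *chain-recurrent part* $\mathcal R(\mathcal A)$ is the intersection of the sets $\mathcal M(\mathcal D)$ over all Morse decompositions $\mathcal D$.

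## 3. Solutions to the stochastic approximation

Let $\{\mathbf y_k\}_{k=1}^\infty$ be random variables on $(\Omega,\mathcal F,\mathbb P)$ with natural filtration $\{\mathcal F_k\}_{k=0}^\infty$, and let $\{h_k\}_{k=1}^\infty$ be positive numbers. A *hybrid discrete time domain* is the set of points on a finite or infinite lattice path that starts at $(0,0)$ and has increments $(1,0)$ or $(0,1)$.

A *solution* $\mathbf x$ to (2) assigns to each $\omega\in\Omega$ an $\mathbb R^n$-valued function on such a domain, subject to two requirements. First, for each $k$, the set-valued mapping

$$\omega\mapsto\operatorname{graph}(\mathbf x(\omega))\cap(\{k\}\times\mathbb Z_{\ge0}\times\mathbb R^n) \tag{5}$$

is $\mathcal F_k$-measurable. That is, for each open set, the event that the value of (5) meets it belongs to $\mathcal F_k$. Second, almost surely:

1. if $(k,j),(k+1,j)\in\operatorname{dom}\mathbf x$, then $\mathbf x(k,j)\in C$ and $\mathbf x(k+1,j)-\mathbf x(k,j)\in h_{k+1}\widehat F(\mathbf x(k,j),\mathbf y_{k+1},h_{k+1})$;
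2. if $(k,j),(k,j+1)\in\operatorname{dom}\mathbf x$, then $\mathbf x(k,j)\in D$ and $\mathbf x(k,j+1)\in G(\mathbf x(k,j))$.

The solution is *complete in the $t$ direction* if $k$ is almost surely unbounded on its domain. In that case, let $\bar\jmath_k$ be the largest $j$ with $(k,j)\in\operatorname{dom}\mathbf x$, and write $\mathbf x_k:=\mathbf x(k,\bar\jmath_k)$.

The next two assumptions restate Assumptions 6.8, 8.7, and 8.1 of [1].

**Assumption 3.1.** *$\sum_k h_k^2<\infty$ and $\sum_k h_k=\infty$.*

**Assumption 3.2.** *There are constants $0<\varepsilon\le1\le\Delta$ and a continuous, nondecreasing $\gamma:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with the following property. Let $\mathbf x$ be a solution to (2) that is complete in the $t$ direction, and let $k\in\mathbb Z_{\ge0}$. Let $\widehat{\mathbf f}$ be $\mathcal F_{k+1}$-measurable, with $\widehat{\mathbf f}\in\widehat F(\mathbf x_k,\mathbf y_{k+1},h_{k+1})$ and $\mathbf x_k+h_{k+1}\widehat{\mathbf f}\in C\cup D$ almost surely. Then, almost surely,*

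$$\mathbb E[\,\widehat{\mathbf f}\mid\mathcal F_k]\in[\varepsilon,\Delta]F(\mathbf x_k)+h_{k+1}\gamma(|\mathbf x_k|)\mathbb B, \tag{6a}$$

$$\mathbb E[\,|\widehat{\mathbf f}|^2\mid\mathcal F_k]\le\gamma(|\mathbf x_k|). \tag{6b}$$

By (6b), $\widehat{\mathbf f}$ is square integrable on each event $\{|\mathbf x_k|\le r\}$, so the conditional mean in (6a) is well defined.

The following notion, a close relative of the asymptotic simulations in [12], records all that is needed about a sample path.

**Definition 3.3.** A bounded sequence $\{z_m\}_{m=0}^\infty$ in $\mathbb R^n$ is an *Euler sequence* for (1) if there are $a_m\in(0,1]$ and $v_m,e_m\in\mathbb R^n$ such that each index $m$ is designated as one of the following:

- a *flow step*, with $z_m\in C$, $v_m\in F(z_m)$, and $z_{m+1}=z_m+a_mv_m+e_m$;
- a *jump step*, with $z_m\in D$, $z_{m+1}\in G(z_m)$, $a_m=1$, and $v_m=e_m=0$.

In addition, $\sum_m a_m=\infty$, the series $\sum_m e_m$ converges, and $a_m\to0$ along the flow steps.

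An unbounded hybrid discrete time domain has exactly one point $(k,j)$ with $k+j=m$ for each $m\in\mathbb Z_{\ge0}$. A sample path on such a domain can therefore be listed as the sequence $z_{k+j}:=\mathbf x(k,j)$.

**Lemma 3.4.** *Let Assumptions 3.1 and 3.2 hold, and let $\mathbf x$ be a solution to (2) that is complete in the $t$ direction. For almost every $\omega$ at which $\mathbf x(\omega)$ is bounded, a tail of the sequence $z_{k+j}:=\mathbf x(k,j)$ is an Euler sequence.*

**Proof.** For open $O\subset\mathbb R^n$, let $E_{k,j}(O)$ be the event that $(k,j)\in\operatorname{dom}\mathbf x$ and $\mathbf x(k,j)\in O$. It belongs to $\mathcal F_k$ by (5). The events that the last, or the first, value of $\mathbf x(k,\cdot)$ exists and lies in $O$ are $\bigcup_j\big(E_{k,j}(O)\setminus E_{k,j\pm1}(\mathbb R^n)\big)$. So these two values, taken to be $0$ when they do not exist, are $\mathcal F_k$-measurable. Hence $\mathbf x_k$ is $\mathcal F_k$-measurable, and

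$$\widehat{\mathbf f}_{k+1}:=\frac{\mathbf x(k+1,\bar\jmath_k)-\mathbf x_k}{h_{k+1}}$$

is $\mathcal F_{k+1}$-measurable. Almost surely, $\mathbf x(k+1,\bar\jmath_k)\in C\cup D$, because another step is taken from that point. Thus (6) applies to $\widehat{\mathbf f}_{k+1}$.

Set $\mathbf f_k:=\mathbb E[\,\widehat{\mathbf f}_{k+1}\mid\mathcal F_k]$ and $\xi_k:=h_{k+1}(\widehat{\mathbf f}_{k+1}-\mathbf f_k)$. For each $r\in\mathbb N$, the variables $\mathbf 1_{\{|\mathbf x_k|\le r\}}\xi_k$ are martingale differences. By (6b), their second moments are at most $\gamma(r)h_{k+1}^2$. Their partial sums thus form an $L^2$-bounded martingale, and such a martingale converges almost surely.

Discard the countably many null sets encountered so far, and fix $\omega$ whose sample path is bounded, say by $r\in\mathbb N$. Then $\sum_k\xi_k$ converges. By (6a), $\mathbf f_k=\lambda_kw_k+\beta_k$ with $\lambda_k\in[\varepsilon,\Delta]$, $w_k\in F(\mathbf x_k)$, and $|\beta_k|\le h_{k+1}\gamma(r)$. These choices are made for the fixed $\omega$, so they need not be measurable. Now

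$$\mathbf x(k+1,\bar\jmath_k)=\mathbf x_k+(\lambda_kh_{k+1})w_k+(\xi_k+h_{k+1}\beta_k).$$

Declare $m=k+\bar\jmath_k$ a flow step, with $a_m:=\lambda_kh_{k+1}$, $v_m:=w_k$, and $e_m:=\xi_k+h_{k+1}\beta_k$. All other indices are jump steps. By Assumption 3.1, $\sum_m a_m=\infty$, the series $\sum_m e_m$ converges, and $a_m\to0$ along the flow steps. Dropping finitely many terms gives $a_m\le1$. □

## 4. Limit sets of Euler sequences

Throughout this section, Assumption 2.1 holds and $\{z_m\}$ is an Euler sequence. Its *clock* is

$$s_m:=a_0+\dots+a_{m-1},\qquad s_0:=0.$$

The clock increases to infinity, and every interval $[s,s+1]$ with $s\ge0$ contains some $s_m$.

Let $L$ be the set of accumulation points of $\{z_m\}$. It is a nonempty compact subset of $C\cup D$, and $\operatorname{dist}(z_m,L)\to0$.

A *link* is a solution $\phi$ to (1) that has compact domain and range in $L$. If $(t,j)$ is the last point of its domain, the link goes *from* $\phi(0,0)$ *to* $\phi(t,j)$ and has *length* $t+j$. When one link ends where another starts, their concatenation is a link, and the lengths add.

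**Lemma 4.1.** *Suppose that $m_i\to\infty$ and $s_{m_i'}-s_{m_i}\in[T,T']$, where $0\le T\le T'<\infty$. Then, along a subsequence, $z_{m_i}\to p$, $z_{m_i'}\to q$, and $s_{m_i'}-s_{m_i}\to\tau$, and there is a link of length $\tau$ from $p$ to $q$.*

The proof is given in Section 6.

Given $p\in L$, apply the lemma with $z_{m_i}\to p$ and $[T,T']=[1,2]$. This gives a link from $p$ of length at least $1$. Repeated concatenation then shows:

$$\text{every point of $L$, and every link, can be continued to a complete solution with range in $L$.} \tag{7}$$

For $K\subset\mathbb R^n$, let $\Lambda(K)$ be the set of all limits of terminal points of links that start in $K$ and whose lengths tend to infinity. By (7),

$$\Lambda(K)\subset\operatorname{Omega}(K\cap L),\qquad\text{and}\qquad\Lambda(K)\subset\operatorname{Omega}_{\mathcal A}(K\cap L)\ \text{ if }L\subset\mathcal A. \tag{8}$$

**Lemma 4.2.** *Let $K\subset\mathbb R^n$ be closed. If $z_m\in K$ for infinitely many $m$ and $\Lambda(K)\subset\operatorname{int}K$, then $L\subset\Lambda(K)$.*

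**Proof.** Call $m$ a *visit* if $z_m\in K$. We first show that the clock advances by at most some constant $b$ between consecutive visits.

Otherwise, there are visits $m_i\to\infty$ such that the next visit after $m_i$ comes more than $i$ clock units later. Fix $T\in\mathbb N$ and choose $m_i'$ with $s_{m_i'}-s_{m_i}\in[T,T+1]$. Then $z_{m_i'}\notin K$ for $i\ge T+1$. Lemma 4.1 gives a link of length at least $T$ from a point of $K$ to a point $q_T\in L\setminus\operatorname{int}K$. Any accumulation point of $\{q_T\}_{T\in\mathbb N}$ lies in $\Lambda(K)\setminus\operatorname{int}K$, which is a contradiction.

Now let $q\in L$, choose $m_i'\to\infty$ with $z_{m_i'}\to q$, and fix $T\in\mathbb N$. For large $i$, let $m_i$ be the last visit with $s_{m_i}\le s_{m_i'}-T$. Then $s_{m_i'}-s_{m_i}\in[T,T+b]$ and $m_i\to\infty$. Lemma 4.1 gives a link of length at least $T$ from a point of $K$ to $q$. Since $T$ is arbitrary, $q\in\Lambda(K)$. □

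Two applications of this lemma locate $L$.

**Proposition 4.3.** *$L\subset\mathcal A$. Moreover, for each attractor $A$ in $\mathcal A$, either $L\subset A$ or $L\subset A^*$.*

**Proof.** Lemma 4.2 with $K=\mathbb R^n$, followed by (8) and (3), gives

$$L\subset\Lambda(\mathbb R^n)\subset\operatorname{Omega}(L)\subset\mathcal A.$$

Let $U$ be a neighborhood of $A$ with $\operatorname{Omega}_{\mathcal A}(U)=A$, and suppose that some $p\in L$ is not in $A^*$. By (7), there is a complete solution $\phi$ from $p$ with range in $L$. It is a maximal solution to $\mathcal H|_{\mathcal A}$, so $\operatorname{omega}(\phi)\subset A$. Since $L$ is compact, $\operatorname{omega}(\phi)$ is a nonempty subset of $L$. Thus $L\cap A\ne\emptyset$.

Choose $\rho>0$ such that $K:=A+\rho\mathbb B$ satisfies $K\cap\mathcal A\subset U$. Then $z_m\in K$ for infinitely many $m$, and (8) gives

$$\Lambda(K)\subset\operatorname{Omega}_{\mathcal A}(U)=A\subset\operatorname{int}K.$$

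By Lemma 4.2, $L\subset\Lambda(K)\subset A$. □

## 5. Asymptotic behavior of bounded solutions to (2)

The last sentence of the following theorem is [1, Theorem 8.8].

**Theorem 5.1.** *Let Assumptions 2.1, 2.2, 3.1, and 3.2 hold, and let $\mathbf x$ be a solution to (2) that is complete in the $t$ direction. For almost every $\omega$ at which $\mathbf x(\omega)$ is bounded, and for every Morse decomposition $\mathcal D=\{M_1,\dots,M_\ell\}$ of $\mathcal A$, there is an index $l$ such that*

$$\operatorname{dist}(\mathbf x(k,j),M_l)\to0\qquad\text{as }k+j\to\infty,\ (k,j)\in\operatorname{dom}\mathbf x(\omega).$$

*In particular, if $\mathbf x$ is almost surely bounded, then it converges to $\mathcal M(\mathcal D)$ almost surely.*

**Proof.** Fix $\omega$ for which the conclusion of Lemma 3.4 holds, and let $L$ be the limit set of the resulting Euler sequence. Let $A_0,\dots,A_\ell$ be as in (4). By Proposition 4.3, $L\subset\mathcal A=A_\ell$. Let $l$ be the least index with $L\subset A_l$. Then $l\ge1$, because $L\neq\emptyset$.

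Since $L\not\subset A_{l-1}$, Proposition 4.3 gives $L\subset A_{l-1}^*$. Hence $L\subset A_l\cap A_{l-1}^*=M_l$. The sample path converges to $L$, and therefore to $M_l$. □

The exceptional null set comes only from Lemma 3.4 and does not depend on $\mathcal D$. Outside it, the limit set of a bounded sample path lies in every $\mathcal M(\mathcal D)$. This yields [1, Corollary 8.9] without counting the Morse decompositions.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, if $\mathbf x$ is almost surely bounded, then it converges to $\mathcal R(\mathcal A)$ almost surely.*

The next result is not needed above. It shows that, in the present setting, the internal chain transitivity established in [12] also follows directly from Lemma 4.1.

**Proposition 5.3.** *Let Assumption 2.1 hold, and let $L$ be the limit set of an Euler sequence. For all $p,q\in L$ and $T,\eta>0$, there is a finite sequence of links, each of length at least $T$, such that the first starts at $p$, each ends within $\eta$ of the start of the next, and the last ends within $\eta$ of $q$.*

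**Proof.** There is an $m^*$ with the following property: whenever $m\ge m^*$ and $s_{m'}-s_m\in[T,2T+1]$, some link of length at least $T$ starts within $\eta/2$ of $z_m$ and ends within $\eta/2$ of $z_{m'}$. Indeed, a sequence of exceptions with $m\to\infty$ would contradict Lemma 4.1.

By (7), there is a link of length at least $T$ from $p$ to some $p'\in L$. Take it as the first link. Choose $m\ge m^*$ with $|z_m-p'|\le\eta/2$, and then $m'$ with $s_{m'}\ge s_m+T$ and $|z_{m'}-q|\le\eta/2$.

Divide the steps from $m$ to $m'$ into consecutive blocks with durations in $[T,2T+1]$. To do so, remove blocks with durations in $[T,T+1]$ for as long as more than $2T+1$ clock units remain. The links that approximate these blocks complete the required sequence. □

Taking $q=p$ shows that Corollary 5.2 also holds when $\mathcal R(\mathcal A)$ is defined through chains in $\mathcal A$. The equivalence of the two definitions, proved in [13], is not required.

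## 6. A proof of Lemma 4.1

*Reduction to two cases.* Each jump step advances the clock by $1$, so at most $T'$ of the steps $m_i,\dots,m_i'-1$ are jump steps. Pass to a subsequence on which their number is a constant $J$. Cutting before and after each jump step gives $2J+1$ consecutive blocks. Each block is either a single jump step or a possibly empty run of flow steps.

Pass to a further subsequence along which the duration of each block converges, as do the values of $z$ at its two ends. The limits of these values lie in $L$. Since links can be concatenated, it suffices to treat one block. So suppose that the whole stretch is one block, with $z_{m_i}\to p$, $z_{m_i'}\to q$, and $\tau_i:=s_{m_i'}-s_{m_i}\to\tau$.

*A single jump step.* The set $D$ and the graph of $G$ are closed, so $p\in D$ and $q\in G(p)$. The jump from $p$ to $q$ is a link of length $1=\tau$.

*A run of flow steps.* For $s\in[s_m,s_{m+1})$, set $\bar z(s):=z_m$ and $\bar v(s):=v_m$. Because $\{z_m\}$ is bounded and $F$ is locally bounded, $|\bar v|\le c$ for some constant $c$. The functions

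$$\psi_i(t):=z_{m_i}+\int_0^t\bar v(s_{m_i}+\sigma)\,d\sigma,\qquad t\in[0,T'],$$

are uniformly bounded and $c$-Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a $c$-Lipschitz function $\psi$.

For $m_i\le m\le m_i'$, summing the flow steps gives

$$z_m=\psi_i(s_m-s_{m_i})+\sum_{l=m_i}^{m-1}e_l.$$

The last sum tends to $0$ as $i\to\infty$, uniformly in $m$, because $\sum_l e_l$ converges. During a flow step $m$, the function $\psi_i$ moves by at most $c\,a_m$, and $a_m\to0$ along the flow steps. Therefore

$$\sup_{0\le t\le\tau_i}|\bar z(s_{m_i}+t)-\psi(t)|\to0. \tag{9}$$

In particular, $\psi(0)=p$ and $\psi(\tau)=q$. If $\tau=0$, then $p=q\in L\subset C\cup D$, and the solution with domain $\{(0,0)\}$ is the required link.

Suppose that $\tau>0$. For $t\in[0,\tau)$ and large $i$, the point $\bar z(s_{m_i}+t)$ equals $z_m$ for some flow step $m\ge m_i$. By (9), $\psi(t)\in C\cap L$. The same holds at $t=\tau$, since $C\cap L$ is closed.

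It remains to verify the differential inclusion. Let $t\in(0,\tau)$ be a point where $\psi$ is differentiable, and let $\eta>0$. The set $Q:=F(\psi(t))+\eta\mathbb B$ is compact and convex. Since $F$ has a closed graph and is locally bounded, $F(x)\subset Q$ for all $x$ near $\psi(t)$.

By (9) and the continuity of $\psi$, for every small enough $\delta>0$ and all large $i$,

$$\bar v(s_{m_i}+\sigma)\in F(\bar z(s_{m_i}+\sigma))\subset Q\qquad\forall\sigma\in[t,t+\delta].$$

Averaging over $\sigma$ gives $(\psi_i(t+\delta)-\psi_i(t))/\delta\in Q$. Letting $i\to\infty$, then $\delta\to0$, and then $\eta\to0$ yields $\dot\psi(t)\in F(\psi(t))$.

The Lipschitz function $\psi$ is absolutely continuous, and hence differentiable almost everywhere. Thus $\phi(t,0):=\psi(t)$, $t\in[0,\tau]$, is a link of length $\tau$ from $p$ to $q$. □
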